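\documentclass[final]{elsart}
\usepackage{amssymb,amsmath}

\let\<=\langle
\let\>=\rangle
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\journal{arXiv}
\begin{document}
\begin{frontmatter}

\title{Karhunen-Lo\`eve truncation for Bayesian inverse problems with Besov-type priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study priors given by a random series in an arbitrary square-summable dictionary of a Hilbert space. The coefficients are independent, standardized and log-concave, with potentials of uniformly polynomial growth, such as Laplace variables. The negative log-likelihood is nonnegative and has a local Lipschitz constant of polynomial growth. We prove that averaging the likelihood over all but $n$ Karhunen-Lo\`eve coefficients changes the posterior, in Hellinger distance, by $O(\sqrt{\lambda_{n+1}})$ times a power of $\log n$, where $\lambda_{n+1}$ is the largest omitted eigenvalue. Up to the logarithm this is the Gaussian rate. The main step is a dimension-free estimate: conditioning the coefficients on any $n$ linear functionals increases their largest variance, in expectation, by at most a power of $\log n$.
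\end{abstract}
\end{frontmatter}

\section{Introduction}

The unknown in a Bayesian inverse problem is often a function, and computing with it requires a finite-dimensional representation. A standard choice is to retain the first $n$ coefficients of the Karhunen-Lo\`eve (K-L) expansion of the prior. Li~\cite{li} asked whether such a representation, fixed in advance, can be justified. For Gaussian priors and locally Lipschitz log-likelihoods, he bounded the truncation error of every MAP estimator in terms of the largest omitted eigenvalue $\lambda_{n+1}$ of the prior covariance.

The whole posterior is approximated with error $O(\sqrt{\lambda_{n+1}})$ if the likelihood is averaged over the omitted coefficients. This follows from the subspace inequalities behind active and likelihood-informed subspaces~\cite{cdw,ct,zahm}. They control the conditional laws of the prior, and are available for bounded perturbations of strongly log-concave measures.

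Some of the main non-Gaussian priors lie outside this theory. The Besov priors $B^s_{11}$~\cite{dhs,lss} and the discrete one-dimensional total variation prior~\cite{ls} are series $\sum_j\xi_j\psi_j$ with independent Laplace coefficients. When the $\psi_j$ are orthogonal, the K-L coefficients can be taken independent and there is no difficulty. Otherwise one must condition on general linear combinations of the $\xi_j$, and the conditional Poincar\'e constants need not be bounded. This obstacle was pointed out, for exponential variables, by Teixeira Parente, Wallin and Wohlmuth~\cite{tww}, whose replacement bounds grow with the ambient dimension. It has been avoided by a nonlinear change of variables~\cite{ctz}, or by allowing only coordinate subspaces~\cite{flock}.

The closest polylogarithmic estimates concern special observations. Barthe and Klartag~\cite{bk} treat even perturbations of such product measures, which here corresponds to all retained coefficients being zero. Stochastic localization treats observation of the entire vector in isotropic Gaussian noise~\cite{kl}. For a general subspace, combining \cite{bobkov} and \cite{letwin} gives an error of order $(\sum_{k>n}\lambda_k^2)^{1/4}$, which loses a factor $n^{1/4}$ for polynomially decaying eigenvalues.

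We show that the loss is at most logarithmic. Our assumption is that the $\xi_j$ are independent, standardized and log-concave, with potentials of uniformly polynomial growth. Theorem~\ref{th:cov} bounds their conditional covariance, given any $n$ linear functionals, by a power of $\log n$ with high probability, however many coefficients there are. Theorem~\ref{th:kl} deduces the rate $\sqrt{\lambda_{n+1}}$ for the posterior, up to logarithms, for nonnegative negative log-likelihoods with polynomially growing local Lipschitz constant. We also show that no other $n$ linear functionals approximate Lipschitz functions better by more than logarithms, and we obtain a bound for likelihood-informed subspaces. The proofs use the recent solution of the Kannan-Lov\'asz-Simonovits (KLS) conjecture~\cite{bala,bkl}.

\section{Problem setup}

Let $X$ be a separable Hilbert space and let $\psi_j\in X$ satisfy $\sum_j\|\psi_j\|_X^2<\infty$. The prior $\mu_0$ is the law of
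\[
u=\Psi\xi:=\sum_{j\ge1}\xi_j\psi_j .
\]
Throughout, the $\xi_j$ are independent, with mean zero, variance one and densities $e^{-V_j}$, and for some $p\ge1$ and $\beta>0$,
\begin{equation}\label{e:ass}
V_j:\R\to\R\ \text{ is convex},\qquad V_j(t)\le\beta(1+|t|^p).
\end{equation}
This covers Besov priors with any integrability index $1\le p<\infty$, as well as logistic, Huber and elastic-net coefficients. It does not cover uniform or one-sided coefficients. The letters $C,c$ denote positive constants depending only on $p$ and $\beta$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm.

The prior covariance is $Q=\Psi\Psi^*$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $e_k$. An $n$-dimensional linear representation, $n\ge1$, is a vector
\begin{equation}\label{e:Y}
Y=\Big(\sum_j t_{kj}\xi_j\Big)_{k\le n},\qquad t_1,\dots,t_n\in\ell^2 .
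\end{equation}
The K-L representation is $Y=(\<u,e_k\>_X)_{k\le n}$, for which $t_k=\Psi^*e_k$. The posterior $\mu$ and the reduced posterior $\mu_Y$ are defined by
\[
\frac{d\mu}{d\mu_0}=\pi:=\frac{e^{-\Phi}}{Z},\qquad \frac{d\mu_Y}{d\mu_0}=\E[\pi(u)\,|\,Y],
\]
where $Z=\E e^{-\Phi(u)}$ and $Y$ is a function of $u$. Thus $\mu_Y$ has the correct $Y$-marginal, and agrees with the prior conditionally on $Y$. The Hellinger distance $d_H$ is the $L^2(\mu_0)$ distance between the square roots of these densities.

We use the following known facts. See \cite{bgvv} for the first two.
\begin{itemize}
\item[(F1)] Log-concavity passes to linear images and to conditional laws on affine subspaces. A log-concave density on $\R$ or $\R^2$ with mean zero and identity covariance is at most $Ce^{-c|w|}$ at $w$, and at least $c$ at the origin.
\item[(F2)] If $F$ is a seminorm of a log-concave vector, then $\|F\|_q\le Cq\|F\|_1$ for $q\ge1$.
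\item[(F3)] (KLS theorem~\cite{bala,bkl}.) There is an absolute constant $K$ such that $\Var_\nu f\le K\|\Cov\nu\|\int|\nabla f|^2d\nu$ for every log-concave probability $\nu$ on a Euclidean space and every locally Lipschitz $f$.
\item[(F4)] (Matrix Chernoff bound~\cite{tropp}.) Let $\Sigma$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $b$. Then $\Pr(\|\Sigma\|\ge t)\le D\,(e\|\E\Sigma\|/t)^{t/b}$ for $t\ge e\|\E\Sigma\|$.
\end{itemize}

By (F1), convexity and \eqref{e:ass},
\begin{equation}\label{e:V}
tV_j'(t)\ge V_j(t)-V_j(0)\ge c|t|-C,\qquad |V_j'(t)|\le C(1+|t|)^{p-1}.
\end{equation}
The entries of $\nabla V(\xi):=(V_j'(\xi_j))_j$ are therefore independent and centered, with $L^q$ norms at most $Cq^{p-1}$. Symmetrization and Khintchine's inequality give
\begin{equation}\label{e:score}
\|\<w,\nabla V(\xi)\>\|_q\le Cq^{p-1/2}|w|,\qquad q\ge2 .
\end{equation}

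We also need the Stein kernels $\tau_j(t)=e^{V_j(t)}\int_t^\infty re^{-V_j(r)}dr$. They satisfy $\E[\xi_jg(\xi_j)]=\E[\tau_j(\xi_j)g'(\xi_j)]$ and $\tau_j'=\tau_jV_j'-t$. Moreover
\begin{equation}\label{e:tau}
|\tau_j(t)|+|\tau_j'(t)|\le C(1+|t|).
\end{equation}
Indeed, for $t\ge C$ we have $V_j'(t)\ge c$, and convexity gives $0\le\tau_j(t)\le t/V_j'(t)+1/V_j'(t)^2$. The case $t\le-C$ is symmetric, and on $[-C,C]$ both $V_j$ and $V_j'$ are bounded.

\section{Conditional covariance of the coefficients}

In this section $\xi=(\xi_1,\dots,\xi_m)$ is finite. Let $H\ne\{0\}$ be a subspace of $\R^m$ of codimension at most $n$, and let $Y$ be the projection of $\xi$ onto $H^\perp$. For $x\in\R^m$, let $\E_x$ be the expectation with respect to the probability on $H$ with density proportional to
\[
h\mapsto\exp\Big(-\sum_jV_j(x_j+h_j)\Big),
\]
and let $A=A(x)$ be its covariance operator on $H$. The law of $x+h$ depends only on $x$ modulo $H$, and for $x=\xi$ it is the conditional law of $\xi$ given $Y$. In particular $A(\xi)=\Cov(\xi|Y)$. Functions of $x$ are evaluated at $x=\xi$ when they are regarded as random variables.

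We estimate $\|A\|$ through traces of high powers, as is customary in stochastic localization~\cite{kl}. The new point is that Stein's identity, applied in each coordinate of $x$, lowers the power by one half. Two lemmas control the terms it produces.

Let $a_j$ be the projection onto $H$ of the coordinate vector $\delta_j$, and put $r_j=|a_j|$. Then
\[
\sum_ja_j\otimes a_j=I_H,\qquad \sum_j(1-r_j^2)\le n .
\]
In the lemmas we assume that all $a_j\ne0$ and that the $V_j$ are smooth, with derivatives of polynomial growth. These restrictions are removed in the proof of Theorem~\ref{th:cov}. Let $\bar x_j$ and $\sigma_j^2=\<Aa_j,a_j\>$ be the mean and variance of $x_j+h_j$ under $\E_x$, and set
\[
z=A^{-1/2}(h-\E_xh),\qquad s=1+\max_j(\bar x_j^2+\sigma_j^2)^{1/2}.
\]
Under $\E_x$, the functions $V_j'$, $V_j''$, $\tau_j$ and $\tau_j'$ are evaluated at $x_j+h_j$.

By \eqref{e:V} and integration by parts, the positive measure $\omega_j(dt)=(1+|t|)^{-p}V_j''(t)\,dt$ has mass at most $C$. For a small constant $c_0>0$, define
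\[
k_j=\frac1{\sigma_j}\int e^{-c_0|t-\bar x_j|/\sigma_j}\,\omega_j(dt),\qquad
J=1+\Big\|\sum_jk_j\,a_j\otimes a_j\Big\| .
\]
The weights $k_j$ dominate the average curvature: for every unit vector $\theta\in H$,
\begin{equation}\label{e:curv}
\E_x\big[(1+\<\theta,z\>^2)V_j''\big]\le Cs^pk_j .
\end{equation}
To see this, project $z$ onto the span of $A^{1/2}a_j$ and $\theta$, and take the first coordinate $w_1$ along $A^{1/2}a_j$. Then $x_j+h_j=\bar x_j+\sigma_jw_1$, so $1+|x_j+h_j|\le s(1+|w_1|)$. Bound the density of the projection by (F1), absorb the polynomial factors in the exponential, and integrate out the second coordinate if there is one.

Individual weights may be large, but their combination $J$ is not.

\begin{lemma}\label{lm:mom}
For $q\ge16+\log n$ we have $\|s\|_q\le Cq$ and $\|J\|_q\le Cq^{p+1/2}$.
\end{lemma}

\noindent\textit{Proof.}
Call $j$ light if $1-r_j^2\le q^{-2p}$, and heavy otherwise. There are at most $D:=nq^{2p}\le C^q$ heavy indices. Put
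\[
S_j=\<\delta_j-a_j/r_j^2,\nabla V(\xi)\>.
\]
The vector $\delta_j-a_j/r_j^2$ has $j$th coordinate zero and squared length $(1-r_j^2)/r_j^2$. Hence $S_j$ is independent of $\xi_j$, and by \eqref{e:score},
\begin{equation}\label{e:light}
\sum_{\rm light}\|S_j\|_q^q\le C^q\sum_{\rm light}\big(q^{2p}(1-r_j^2)\big)^{q/2}\le C^qD\le C^q .
\end{equation}
Integration by parts on $H$, in the direction $a_j/r_j^2$, gives
\begin{equation}\label{e:ibp}
\E\big[(\xi_j-t)(V_j'(\xi_j)-S_j)\,\big|\,Y\big]=1
\end{equation}
for every $t$ depending only on $Y$.

Take $t=0$. By \eqref{e:V}, $\E[\,|\xi_j|\,|Y]\le C+C\,\E[\,|\xi_jS_j|\,|Y]$. Use this for light indices and Jensen's inequality for heavy ones. Since $\|\xi_j\|_q\le Cq$, we obtain
\[
\E\max_j\big(\E[\,|\xi_j|\,|Y]\big)^q\le C^q+(Cq)^q\sum_{\rm light}\|S_j\|_q^q+D(Cq)^q\le(Cq)^q .
\]
Applying (F2) to the conditional laws proves $\|s\|_q\le Cq$.

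Next take $t=\bar x_j$ in \eqref{e:ibp}. The Cauchy-Schwarz inequality yields
\begin{equation}\label{e:cr}
1/\sigma_j\le\E\big[(V_j'(\xi_j)-S_j)^2\,\big|\,Y\big]^{1/2}.
\end{equation}
By \eqref{e:V} and (F2), the right side is at most $Cs^{p-1}+\E[S_j^2|Y]^{1/2}$. Since $k_j\le C/\sigma_j$, the first assertion (with $pq$ in place of $q$) and \eqref{e:light} give $\|\max_{\rm light}k_j\|_q\le Cq^{p-1}$. This bounds the contribution of the light indices to $J$.

For heavy indices, note that $V_j'(\xi_j)-S_j=\<a_j,\nabla V(\xi)\>/r_j^2$. By \eqref{e:cr} and \eqref{e:score}, the variable $R=1+\max_{\rm heavy}r_j/\sigma_j$ satisfies $\|R\|_{2q}\le Cq^{p-1/2}$. Introduce the nonrandom maximal functions
\[
M_j(t)=\sup_{r\ge r_j}\frac{\omega_j([t-r,t+r])}{r}\le\frac C{r_j}.
\]
The density of $\xi_j$ is bounded, so $\E\,\omega_j([\xi_j-r,\xi_j+r])\le Cr$. Summing over the dyadic scales between $r_j$ and $1$ gives $\E M_j(\xi_j)\le C\log(e/r_j)$. If $|t-\bar x_j|\le2\sigma_j$, then
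\[
k_j\le\frac C{\sigma_j}\sum_{l\ge1}e^{-c_0l}\,\omega_j([t-l\sigma_j,t+l\sigma_j])\le CR\,M_j(t).
\]
Conditionally on $Y$, the point $t=\xi_j$ has this property with probability at least $3/4$. Thus $k_j\le CR\,\E[M_j(\xi_j)|Y]$, and
\[
\Big\|\sum_{\rm heavy}k_j\,a_j\otimes a_j\Big\|\le CR\;\E\big[\|\Sigma\|\,\big|\,Y\big],
\qquad \Sigma=\sum_{\rm heavy}M_j(\xi_j)\,a_j\otimes a_j .
\]

The summands of $\Sigma$ are independent, have norm at most $C$, and act on a space of dimension at most $D$. The indices with $r_j\ge1/D$ contribute at most $C\log(eD)\le Cq$ to $\|\E\Sigma\|$. Each of the others contributes at most $Cr_j^2\log(e/r_j)\le C/D$. By (F4), the $L^{2q}$ norm of $\|\Sigma\|$ is at most $Cq$. H\"older's inequality completes the proof.\qed

We now differentiate in $x$. Put $W_j=V_j'-\E_xV_j'$ and
\[
b_j=\E_x[W_jz],\qquad T_j=\E_x[W_j\,z\otimes z],\qquad d_j=\E_x[\tau_jz].
\]
Since $\partial_{x_j}\E_xF(h)=-\E_x[F(h)W_j]$, we have
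\begin{equation}\label{e:der}
\partial_{x_j}\E_xh=-A^{1/2}b_j,\qquad \partial_{x_j}A=-A^{1/2}T_jA^{1/2}.
\end{equation}
The gain in the power comes from the absence of $\|A\|$ in the first bound below.

\begin{lemma}\label{lm:frame}
For every $x$ and every unit vector $v\in H$,
\[
\sum_j\frac{\<b_j,v\>^2+|T_jv|^2}{k_j}\le Cs^p,\qquad
\sum_jk_j\<d_j,v\>^2\le Cs^2J\|A\| .
\]
\end{lemma}

\noindent\textit{Proof.}
We work in the variable $z$, whose law is log-concave with identity covariance. With $\hat a_j=A^{1/2}a_j$, the Hessian of its potential $U$ is $\sum_jV_j''\,\hat a_j\otimes\hat a_j$. Suppose that $f$ is smooth, that it and its gradient have polynomial growth, and that $\nabla f=\alpha+\sum_j\gamma_jV_j''\hat a_j$ for a vector field $\alpha$ and functions $\gamma_j$. We claim that
\begin{equation}\label{e:mixed}
\Var_xf\le2K\,\E_x|\alpha|^2+2\sum_j\E_x[\gamma_j^2V_j''].
\end{equation}

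We follow the duality proof of the Brascamp-Lieb inequality. Let $\mathcal L=\Delta-\nabla U\cdot\nabla$ and $g\in C_c^\infty$. Bochner's identity gives $\sum_j\E_x[V_j''\<\hat a_j,\nabla g\>^2]\le\E_x(\mathcal Lg)^2$, and (F3) gives $\E_x|\nabla g|^2\le K\E_x(\mathcal Lg)^2$. Hence $(\E_x[f\mathcal Lg])^2=(\E_x\<\nabla f,\nabla g\>)^2$ is at most $\E_x(\mathcal Lg)^2$ times the right side of \eqref{e:mixed}. The functions $\mathcal Lg$ are dense among the centered square-integrable functions~\cite{cfm}, which proves the claim.

For $f=\sum_jc_jW_j$ take $\alpha=0$ and $\gamma_j=c_j$. By \eqref{e:curv},
\begin{equation}\label{e:bl}
\Var_x\sum_jc_jW_j\le Cs^p\sum_jk_jc_j^2 .
\end{equation}
For $f=\sum_j\<\theta_j,z\>W_j$ with $\theta_j\in H$, take $\alpha=\sum_jW_j\theta_j$ and $\gamma_j=\<\theta_j,z\>$. Applying \eqref{e:bl} to each coordinate of $\alpha$, and \eqref{e:curv} to the $\gamma_j$, gives
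\[
\Var_x\sum_j\<\theta_j,z\>W_j\le Cs^p\sum_jk_j|\theta_j|^2 .
\]
For $f=\sum_jc_j\sqrt{k_j}\,\tau_j$, the definition of $J$ gives $|\nabla f|^2\le\|A\|J\sum_jc_j^2(\tau_j')^2$. By (F3) and \eqref{e:tau},
\[
\Var_x\sum_jc_j\sqrt{k_j}\,\tau_j\le Cs^2J\|A\|\sum_jc_j^2 .
\]

In each case $(\E_x[f\<v,z\>])^2\le\Var_xf$. The three expectations on the left are $\sum_jc_j\<b_j,v\>$, $\sum_j\<\theta_j,T_jv\>$ and $\sum_jc_j\sqrt{k_j}\<d_j,v\>$. Optimizing over the coefficients proves the lemma.\qed

We can now prove the main estimate. Its constant does not depend on $m$ or on $H$.

\begin{theorem}\label{th:cov}
Let $\xi\in\R^m$ have independent coordinates of mean zero and variance one satisfying \eqref{e:ass}, and let $Y$ consist of $n$ linear functionals of $\xi$. For every $q\ge16+\log n$,
\[
\big(\E\|\Cov(\xi|Y)\|^q\big)^{1/q}\le Cq^{2p+7}.
\]
\end{theorem}

\noindent\textit{Proof.}
Let $H$ be the common kernel of the functionals; the case $H=\{0\}$ is trivial. Coordinates with $a_j=0$ do not affect $A$ and may be deleted. We may also convolve each $V_j$ with an even, compactly supported mollifier and restandardize the density. This preserves \eqref{e:ass} with $C$ in place of $\beta$. As the mollifier shrinks, the densities and $A(x)$ converge pointwise by dominated convergence, so the bound passes to the limit by Fatou's lemma. Thus both lemmas are available. Put $\Lambda=1+\|A\|$, which has finite moments of all orders because $m<\infty$.

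\smallskip
\noindent\textit{Step 1: the number of large eigenvalues.}
Let $N$ be the number of eigenvalues of $A$ exceeding $2$. Since $\E A\le I_H$, we have $N\le F^2$, where $F=\|A-\E A\|_{\rm HS}$ is a Hilbert-Schmidt norm. By (F3), $\Var_x\<Bz,z\>\le4K\|B\|_{\rm HS}^2$ for every symmetric $B$. Hence \eqref{e:der} and duality give, for $w\in\R^m$,
\[
\|\partial_wA\|_{\rm HS}^2\le4K\Lambda^2\,\E\big[\<w,\nabla V(\xi)\>^2\,\big|\,Y\big].
\]
The derivative vanishes for $w\in H$. Summing over an orthonormal basis of $H^\perp$ and using \eqref{e:score}, we find that $G=(\sum_j\|\partial_{x_j}A\|_{\rm HS}^2)^{1/2}$ satisfies $\|G\|_8^2\le Cn\|\Lambda\|_{16}^2$.

Apply (F3) to the law of $\xi$. For the entries of $A$ it gives $\|F\|_2^2\le K\|G\|_2^2$. For the function $F^r$ it gives, with H\"older's inequality, $\|F\|_{2r}^2\le\|F\|_r^2+Kr^2\|G\|_{2r}^2$. Taking $r=2$ and $r=4$, we conclude that
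\begin{equation}\label{e:N}
\|N\|_4\le\|F\|_8^2\le Cn\|\Lambda\|_q^2 .
\end{equation}

\smallskip
\noindent\textit{Step 2: Stein's identity.}
Let $\phi(t)=(t-2)_+^{q-1}$ and $\zeta(x)=-\E_xh$, so that $\zeta(\xi)=\xi-\E[\xi|Y]$. Conditioning on $Y$ shows that
\[
\E\Tr[A\phi(A)]=\sum_j\E\big[\xi_j\<a_j,\phi(A)\zeta\>\big].
\]
The functions $\<a_j,\phi(A)\zeta\>$ are $C^1$, and they and their derivatives have moments of all orders. Apply Stein's identity in the $j$th variable to the $j$th term. We have $\partial_{x_j}\zeta=A^{1/2}b_j$ and $\E[\tau_j(\xi_j)\zeta\,|\,Y]=A^{1/2}d_j$, while $b_j$ and $\partial_{x_j}\phi(A)$ depend only on $Y$. Therefore $\E\Tr[A\phi(A)]=\E[I_1+I_2]$, where
\[
I_1=\sum_j(\E_x\tau_j)\<a_j,\phi(A)A^{1/2}b_j\>,\qquad
I_2=\sum_j\<a_j,(\partial_{x_j}\phi(A))A^{1/2}d_j\>.
\]

Let $\alpha_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $A$. By \eqref{e:tau}, both $|\E_x\tau_j|$ and $|d_j|$ are at most $Cs$. Also $\sum_jk_j\<a_j,v_i\>^2\le J$. The Cauchy-Schwarz inequality with weights $k_j$, together with Lemma~\ref{lm:frame}, gives
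\[
|I_1|\le Cs^{1+p/2}\sqrt J\sum_i\phi(\alpha_i)\sqrt{\alpha_i}.
\]

Let $\phi_{il}$ be the divided difference of $\phi$ at $\alpha_i$ and $\alpha_l$, read as the derivative when they coincide. By \eqref{e:der} and the formula for the derivative of a matrix function,
\[
I_2=-\sum_j\sum_{i,l}\phi_{il}\sqrt{\alpha_i}\,\alpha_l\,\<a_j,v_i\>\<T_jv_i,v_l\>\<d_j,v_l\>.
\]
Convexity gives $0\le\phi_{il}\le\phi'(\max(\alpha_i,\alpha_l))$. For the terms with $\alpha_l\le\alpha_i$ we apply Cauchy-Schwarz first in $l$ and then in $j$. Their total is at most
\[
\sum_i\phi'(\alpha_i)\alpha_i^{3/2}\sum_j|\<a_j,v_i\>|\,|T_jv_i|\,|d_j|
\le Cs^{1+p/2}\sqrt J\sum_i\phi'(\alpha_i)\alpha_i^{3/2}.
\]
For the terms with $\alpha_i<\alpha_l$ we apply it first in $i$, using the symmetry of $T_j$ and $\sum_i\alpha_i\<a_j,v_i\>^2=\sigma_j^2\le s^2$. By both parts of Lemma~\ref{lm:frame}, their total is at most
\[
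s\sum_l\phi'(\alpha_l)\alpha_l\sum_j|T_jv_l|\,|\<d_j,v_l\>|
\le Cs^{2+p/2}\sqrt{J\Lambda}\sum_l\phi'(\alpha_l)\alpha_l .
\]
Combining the three estimates, with $\eta=Cqs^{2+p/2}\sqrt{J\Lambda}\ge1$, we obtain
\begin{equation}\label{e:main}
\E\sum_i\alpha_i(\alpha_i-2)_+^{q-1}\le\E\Big[\eta\sum_i\alpha_i(\alpha_i-2)_+^{q-2}\Big].
\end{equation}

\smallskip
\noindent\textit{Step 3: closing the estimate.}
A term on the right of \eqref{e:main} with $\alpha_i\ge2+2\eta$ is at most half the corresponding term on the left. There are at most $N$ other nonzero terms, and each is at most $(4\eta)^q$. Hence
\[
\E(\|A\|-2)_+^q\le2\,\E[N(4\eta)^q]
\le2\|N\|_4\,\Big(Cq\,\big\|s^{2+p/2}\sqrt J\big\|_{4q}\,\|\Lambda\|_q^{1/2}\Big)^q,
\]
by H\"older's inequality with exponents $4,4,2$. Lemma~\ref{lm:mom} gives $\|s^{2+p/2}\sqrt J\|_{4q}\le Cq^{p+9/4}$. Using \eqref{e:N} and $n^{1/q}\le e$, we arrive at
\[
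\|\Lambda\|_q\le Cq^{p+13/4}\,\|\Lambda\|_q^{1/2+2/q}.
\]
Since $q\ge16$ and $q^{1/q}$ is bounded, it follows that $\|\Lambda\|_q\le Cq^{2p+13/2}$.\qed

A logarithmic factor is necessary. Let the coefficients be Laplace and take $Y_k=\xi_{2k-1}+\xi_{2k}$ for $k\le n$, that is, $n$ copies of an example like the one in \cite{tww}. The conditional density of $\xi_{2k}$ is constant and maximal between $0$ and $Y_k$, so its variance is at least $Y_k^2/12$. Thus $\E\|\Cov(\xi|Y)\|\ge c\log^2n$.

The theorem also applies directly to linear inverse problems, at every noise level.

\begin{corollary}\label{co:linear}
Let $\xi$ be as in Theorem~\ref{th:cov}, with $p\ge2$. Let $y=B\xi+\varepsilon$, where $B$ is any $n\times m$ matrix and $\varepsilon$ is independent Gaussian noise with any covariance. For $0<\delta<1$, with probability at least $1-\delta$ over $y$, the posterior of $\xi$ satisfies a Poincar\'e inequality with constant $C\log^{2p+7}(2n/\delta)$.
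\end{corollary}

\noindent\textit{Proof.}
Append to $\xi$ the standard Gaussian variables generating $\varepsilon$. Apply Theorem~\ref{th:cov} with $q=16+\log(n/\delta)$, then Markov's inequality and (F3).\qed

\section{Karhunen-Lo\`eve representation}

We return to the infinite series. Let $Y$ be as in \eqref{e:Y}, and let $H\subset\ell^2$ be the orthogonal complement of $t_1,\dots,t_n$. The following takes the place of the subspace Poincar\'e inequality.

\begin{proposition}\label{pr:poin}
Let $f:X\to\R$ be bounded and locally Lipschitz. Let $G\ge0$ be continuous on $X$ and of polynomial growth, and suppose that
\[
\limsup_{t\to0}\frac{|f(v+t\Psi h)-f(v)|}{|t|}\le G(v)|h|,\qquad v\in X,\ h\in H .
\]
For $q\ge16+\log n$ and $q'=q/(q-1)$,
\[
\E\Var(f(u)|Y)\le Cq^{2p+7}\,\|G(u)^2\|_{q'} .
\]
\end{proposition}

\noindent\textit{Proof.}
Let $u^m$ and $Y^m$ be obtained by keeping only $\xi_1,\dots,\xi_m$. Applying (F3) to the conditional laws, then H\"older's inequality and Theorem~\ref{th:cov}, proves the assertion for $(u^m,Y^m)$. We have $u^m\to u$ in $L^2$, and by (F2) all moments of $\|u^m\|_X$ are bounded uniformly in $m$. Hence the right side converges as $m\to\infty$.

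For the left side we may assume that the $t_k$ are linearly independent. There are then an integer $m_0$ and a linear map $B:\R^n\to\R^{m_0}\subset\ell^2$ with $\<t_k,By\>=y_k$. For $m\ge m_0$ set
\[
\tilde\xi=(\xi_1,\dots,\xi_m)+B(Y-Y^m),
\]
so that $\<t_k,\tilde\xi\>=Y_k$. The shift is independent of $\xi_1,\dots,\xi_m$, affects only $m_0$ coordinates, and tends to zero in probability. By continuity of translations in $L^1(\R^{m_0})$, the total variation distance between the laws of $\tilde\xi$ and $(\xi_1,\dots,\xi_m)$ tends to zero. Write $\E[f(u^m)|Y^m]=g_m(Y^m)$ with $|g_m|\le\sup|f|$. Then
\[
\E\big(f(\Psi\tilde\xi)-g_m(Y)\big)^2\le\E\Var(f(u^m)|Y^m)+o(1).
\]
Since $f(\Psi\tilde\xi)\to f(u)$ in $L^2$, the left side is at least $\E\Var(f(u)|Y)-o(1)$.\qed

We pass to the posterior as in \cite{ct}. Since $\E[\sqrt\pi\,|Y]\le\E[\pi|Y]^{1/2}$,
\begin{equation}\label{e:hell}
d_H(\mu,\mu_Y)^2=2-2\,\E\Big[\E[\sqrt\pi\,|Y]\;\E[\pi|Y]^{1/2}\Big]\le2\,\E\Var(\sqrt\pi\,|Y).
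\end{equation}

\begin{theorem}\label{th:kl}
Let the prior be as in Section~2, with coefficients satisfying \eqref{e:ass}. Suppose that $\Phi\ge0$ and
\[
|\Phi(v)-\Phi(w)|\le\max\{\ell(v),\ell(w)\}\,\|v-w\|_X,\qquad v,w\in X,
\]
where $\ell\ge0$ is continuous and of polynomial growth. Put $L=(\int\ell^4d\mu)^{1/4}$. If $Y$ consists of the first $n$ K-L coefficients, then
\[
d_H(\mu,\mu_Y)\le CL\sqrt{\lambda_{n+1}}\;\log^{p+4}(2n/Z).
\]
\end{theorem}

\noindent\textit{Proof.}
Let $P_n$ be the projection onto the span of $e_1,\dots,e_n$. For $h\in H$ we have $P_n\Psi h=0$, so
\begin{equation}\label{e:tail}
\|\Psi h\|_X\le\|(I-P_n)\Psi\|\,|h|=\sqrt{\lambda_{n+1}}\,|h| .
\end{equation}
Proposition~\ref{pr:poin} therefore applies to $f=\sqrt\pi$ with $G^2=\lambda_{n+1}\pi\ell^2/4$. Since $\pi\le1/Z$ and $q'\le2$,
\[
\|\pi\ell^2\|_{q'}\le Z^{-1/q}\Big(\int\ell^{2q'}d\mu\Big)^{1/q'}\le Z^{-1/q}L^2 .
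\]
As $Z\le1$, we may take $q=16+\log(n/Z)$, and then $Z^{-1/q}\le e$. The result follows from \eqref{e:hell}.\qed

For example, take the discrete total variation prior on $L^2(0,1)$, with Laplace coefficients and $\psi_j=m^{-1/2}\mathbf 1_{[j/(m+1),1]}$ for $j\le m$. Approximating by step functions with $n$ pieces gives $\lambda_{n+1}\le Cn^{-2}$. For fixed $L$ and $Z$, the error is therefore $O(n^{-1}\log^5(2n))$, uniformly in the mesh size. The Hilbert-Schmidt bound mentioned in the introduction gives $n^{-3/4}$.

It is natural to ask whether a different representation could do better. For the approximation of Lipschitz functions under the prior, the gain is at most logarithmic.

\begin{corollary}\label{co:opt}
For the priors of Section~2, let $\epsilon(Y)$ be the supremum of $\E\Var(f(u)|Y)$ over all $1$-Lipschitz $f:X\to\R$. Every representation \eqref{e:Y} satisfies $\epsilon(Y)\ge c\lambda_{n+1}$. The K-L representation satisfies $\epsilon(Y)\le C\lambda_{n+1}\log^{2p+7}(2n)$.
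\end{corollary}

\noindent\textit{Proof.}
The upper bound follows from Proposition~\ref{pr:poin} and \eqref{e:tail}, applied to bounded truncations of $f$.

The lower bound is a Cram\'er-Rao argument. Choose a unit vector $e$ in the span of $e_1,\dots,e_{n+1}$ such that $w=\Psi^*e\in H$. Then $|w|^2\ge\lambda_{n+1}$. Put $f(u)=\<e,u\>_X$ and $S=\sum_jw_jV_j'(\xi_j)$. Integration by parts gives $\E[Sf(u)]=|w|^2$. It also gives $\E[Sg(Y)]=0$ for $g\in C_c^\infty(\R^n)$, and hence for all square-integrable $g(Y)$. By \eqref{e:score}, $|w|^2\le C|w|\,\|f(u)-\E[f(u)|Y]\|_2$, which proves the claim.\qed

Because Proposition~\ref{pr:poin} holds for every subspace, it also covers the likelihood-informed choice of \cite{ct,zahm}.

\begin{corollary}\label{co:lis}
For the priors of Section~2, let $\Phi\ge0$ be $C^1$ with $\|\nabla\Phi\|_X\le L$. Let $t_1,\dots,t_n$ be leading orthonormal eigenvectors of $\int\Psi^*\nabla\Phi\otimes\Psi^*\nabla\Phi\,d\mu$, and suppose that the sum $\mathcal E_n$ of its remaining eigenvalues is positive. Then
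\[
d_H(\mu,\mu_Y)\le C\sqrt{\mathcal E_n}\;\log^{p+4}\Big(\frac{2nL^2\lambda_1}{Z\mathcal E_n}\Big).
\]
\end{corollary}

\noindent\textit{Proof.}
The $t_k$ lie in the range of $\Psi^*$, so $Y$ is a function of $u$. Let $P_H$ be the projection onto $H$. Apply Proposition~\ref{pr:poin} to $f=\sqrt\pi$ with $G^2=\pi|P_H\Psi^*\nabla\Phi|^2/4$. Then $\E G^2=\mathcal E_n/4$ and $G^2\le L^2\lambda_1/(4Z)$. With $R=L^2\lambda_1/(Z\mathcal E_n)\ge1$, this gives $\|G^2\|_{q'}\le\mathcal E_nR^{1/q}$. Take $q=16+\log(nR)$ and use \eqref{e:hell}.\qed

\section{Concluding remarks}

For series priors satisfying \eqref{e:ass} and likelihoods as in Theorem~\ref{th:kl}, the largest omitted eigenvalue controls the error of the reduced posterior up to logarithms, whatever the dictionary. The result concerns the likelihood averaged over the omitted coefficients. Setting them to zero is a different approximation: for the $1$-Lipschitz function $f(u)=\|u-P_nu\|_X$, the mean square of $f(u)-f(P_nu)$ is the whole sum $\sum_{k>n}\lambda_k$.

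Two questions remain open here. We have not determined the best power of the logarithm in Theorem~\ref{th:cov}; for Laplace coefficients it lies between $2$ and $9$. The proof also needs the measures $\omega_j$ to have bounded mass, so it does not apply to coefficients with a hard boundary, such as uniform or one-sided exponential variables.

\begin{thebibliography}{99}

\bibitem{bala}
K.~Balasubramanian and S.~Kasiviswanathan.
\newblock A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures.
\newblock arXiv:2610.07728, 2026.

\bibitem{bk}
F.~Barthe and B.~Klartag.
\newblock Spectral gaps, symmetries and log-concave perturbations.
\newblock {\em Bulletin of the Hellenic Mathematical Society}, 64, 2020.

\bibitem{bkl}
P.~Bizeul, B.~Klartag, and J.~Lehec.
\newblock Presenting a proof of the Kannan-Lov\'asz-Simonovits conjecture.
\newblock arXiv:2610.05474, 2026.

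\bibitem{bobkov}
S.~G. Bobkov.
\newblock On isoperimetric constants for log-concave probability distributions.
\newblock In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1910. Springer, 2007.

\bibitem{bgvv}
S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou.
\newblock {\em Geometry of Isotropic Convex Bodies}.
\newblock American Mathematical Society, 2014.

\bibitem{cdw}
P.~G. Constantine, E.~Dow, and Q.~Wang.
\newblock Active subspace methods in theory and practice: applications to kriging surfaces.
\newblock {\em SIAM Journal on Scientific Computing}, 36, 2014.

\bibitem{cfm}
D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey.
\newblock The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems.
\newblock {\em Journal of Functional Analysis}, 214, 2004.

\bibitem{ct}
T.~Cui and X.~T. Tong.
\newblock A unified performance analysis of likelihood-informed subspace methods.
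\newblock {\em Bernoulli}, 28, 2022.

\bibitem{ctz}
T.~Cui, X.~T. Tong, and O.~Zahm.
\newblock Prior normalization for certified likelihood-informed subspace detection of Bayesian inverse problems.
\newblock {\em Inverse Problems}, 38, 2022.

\bibitem{dhs}
M.~Dashti, S.~Harris, and A.~M. Stuart.
\newblock Besov priors for Bayesian inverse problems.
\newblock {\em Inverse Problems and Imaging}, 6, 2012.

\bibitem{flock}
R.~Flock, Y.~Dong, F.~Uribe, and O.~Zahm.
\newblock Certified coordinate selection for high-dimensional Bayesian inversion with Laplace prior.
\newblock {\em Statistics and Computing}, 34, 2024.

\bibitem{kl}
B.~Klartag and J.~Lehec.
\newblock Isoperimetric inequalities in high-dimensional convex sets.
\newblock {\em Bulletin of the American Mathematical Society}, 62, 2025.

\bibitem{lss}
M.~Lassas, E.~Saksman, and S.~Siltanen.
\newblock Discretization-invariant Bayesian inversion and Besov space priors.
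\newblock {\em Inverse Problems and Imaging}, 3, 2009.

\bibitem{ls}
M.~Lassas and S.~Siltanen.
\newblock Can one use total variation prior for edge-preserving Bayesian inversion?
\newblock {\em Inverse Problems}, 20, 2004.

\bibitem{letwin}
B.~Letwin.
\newblock The KLS constant is $O(\log^{1/4}n)$.
\newblock arXiv:2607.24164, 2026.

\bibitem{li}
J.~Li.
\newblock A note on the Karhunen-Lo\`eve expansions for infinite-dimensional Bayesian inverse problems.
\newblock arXiv:1412.8604, 2014.

\bibitem{tww}
M.~Teixeira Parente, J.~Wallin, and B.~Wohlmuth.
\newblock Generalized bounds for active subspaces.
\newblock {\em Electronic Journal of Statistics}, 14, 2020.

\bibitem{tropp}
J.~A. Tropp.
\newblock User-friendly tail bounds for sums of random matrices.
\newblock {\em Foundations of Computational Mathematics}, 12, 2012.

\bibitem{zahm}
O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk.
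\newblock Certified dimension reduction in nonlinear Bayesian inverse problems.
\newblock {\em Mathematics of Computation}, 91, 2022.

\end{thebibliography}
\end{document}
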